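# Good Intentions Are Not Enough: How Signalling Without Commitment Can Fail in Bayesian Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system operator who observes the state of a network can reduce congestion by signalling to its users. Existing guarantees assume that the operator follows its announced policy even when another signal would lower the total latency. We ask whether these guarantees extend to an operator who cannot commit, in parallel networks with affine latencies and finitely many states. With signal-aware marginal-cost tolls, they do. Without tolls, there is a sharp threshold in the size of the network. On two edges, some credible policy always costs at most twice the optimum. On three edges, we construct six states for which every credible policy has zero benefit, although full revelation would reduce the cost by an arbitrarily large factor. Deleting an edge then improves the best credible outcome by an arbitrarily large factor. Finally, scaling the marginal-cost tolls by any fixed factor below one allows the same collapse on sufficiently many edges, even if the operator reports through a trusted mediator.

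## I. Introduction

The operator of a road or communication network often knows more about its condition than the users do. Sharing this knowledge can steer traffic away from accidents and failures, but only if the users believe what they are told. Even an operator whose sole aim is to minimize delay has a reason to mislead them. Selfish users overload congestible routes, and a false report can move them closer to the optimum.

The study of signalling in *Bayesian congestion games* usually removes this difficulty by assumption. As in Bayesian persuasion [3], the operator commits to a policy before seeing the state [1], [2], [4]–[6]. In this model, Ferguson, Brown and Marden [1] bound the benefit of truthful public signals on parallel networks, with and without monetary incentives. They show that suitable tolls prevent information from doing harm, and they find comparable room for improvement in the two settings. Indeed, with affine latencies, full revelation without tolls is within a factor $4/3$ of the optimum [7]. Tolls can therefore save a committed operator at most that factor. Nachbar and Xu [6] develop this connection with the price of anarchy for general classes of signalling schemes.

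Without commitment, signalling is *cheap talk* in the sense of Crawford and Sobel [8]. Large conflicts of interest are known to limit or prevent communication [8], [10], and Hanson [9] observed that a market failure can undermine the credibility of a benevolent regulator. These results do not say how much is lost in a congestion game, where the conflict is mild. With affine latencies, the users minimize a potential that is within a factor two of the operator's objective, at every flow and in every state.

In this work, we show that this mild conflict can destroy the entire benefit of signalling, at an unbounded cost, and that three edges are necessary and sufficient for an unbounded loss. The tolls of [1] remove the loss completely. Thus the comparable performance of tolled and untolled signalling cannot be extended to operators without commitment: the factor $4/3$ becomes infinite. To our knowledge, these are the first worst-case bounds on the loss from lack of commitment in this model. A numerical example in Section V shows how natural policies unravel.

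## II. Model

### A. Congestion Games

One unit of nonatomic traffic crosses a set $E$ of parallel edges. A *flow* is a vector $f\ge 0$ with $\sum_e f_e=1$. Edge $e$ has latency $\ell_e(f_e)=a_ef_e+b_e$, with $a_e>0$ and $b_e\ge0$. The *state* is $\alpha=(a,b)$, and the *total latency*

$$\mathcal L(f;\alpha)=\sum_{e\in E}f_e\,\ell^\alpha_e(f_e)$$

is linear in $\alpha$. Given tolls $\tau_e$, a *Nash flow* uses only edges that minimize $\ell_e(f_e)+\tau_e$. It is the unique minimizer of the potential $\sum_e\big(a_ef_e^2/2+(b_e+\tau_e)f_e\big)$. Without tolls, its total latency equals $\min_e\ell_e(f_e)$.

The model of [1] also requires $b_e>0$. Adding one constant to every $b_e$ changes no flow, toll or preference below, so our examples can be made to meet that requirement.

### B. Information Signalling

The state has a prior $\mu_0$ with finite support $A$. A *policy* $\pi$ sends one of finitely many public signals, choosing $s$ with probability $\pi(s\mid\alpha)$. The partitions considered in [1] are the deterministic policies. We discard signals of probability zero, and write $p_s$ for the probability of $s$ and $\bar\alpha_s=\mathbb E[\alpha\mid s]$.

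An *incentive mechanism* $T$ attaches tolls to each signal. By linearity, signal $s$ induces the Nash flow $f^s$ of the state $\bar\alpha_s$ under those tolls. The *cost* and *benefit* of $\pi$ are

$$\mathcal L(\pi;T)=\sum_s p_s\,\mathcal L(f^s;\bar\alpha_s),\qquad \mathbf B(\pi;T)=\mathcal L(\emptyset;T)-\mathcal L(\pi;T),$$

where $\emptyset$ is the policy with a single signal. No policy costs less than $\mathcal L^{\rm opt}=\mathbb E\big[\min_f\mathcal L(f;\alpha)\big]$.

Users can check that the posted tolls match the signal, but not that the signal matches the state. We therefore ask that the operator be willing to follow its own policy.

**Definition 1.** A policy is *credible* under $T$ if

$$\pi(s\mid\alpha)>0\quad\Longrightarrow\quad \mathcal L(f^s;\alpha)\le\mathcal L(f^{s'};\alpha)\ \text{ for every signal } s'.$$

Credible policies describe the equilibria of the cheap-talk game, including mixed ones. An unused message can be interpreted as one of the used signals. The policy $\emptyset$ is always credible.

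### C. Illustrative Example

Consider two edges and two states. In the first state, $\ell_1=f_1$ and $\ell_2=f_2$. In the second, $\ell_1=3f_1$ and $\ell_2=3+f_2$. Without tolls, full revelation induces the flows $(1/2,1/2)$ and $(1,0)$. In the second state, the truth costs $3$ and a false report costs $5/2$, so full revelation is not credible. With marginal-cost tolls, the second flow becomes $(5/8,3/8)$. It costs $39/16<5/2$, and the temptation disappears.

### D. Summary of Contributions

Section III treats signalling without tolls. Theorem 1 gives the three-edge example, and Theorem 2 shows that the loss on two edges is at most a factor two.

Section IV adds incentives. Proposition 1 notes that commitment is unnecessary under the mechanism of [1]. Theorem 3 shows that any fixed proportional reduction of those tolls allows an unbounded loss as the network grows.

Proofs not given in the text are in the appendix.

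## III. Signalling Alone

Let $P=10^6$, $Q=P+3$ and $M\ge10^{13}$. Index three edges by the integers modulo $3$. There are six equally likely states: a *heavy* state $H_j$ and a *light* state $G_j$ for each $j$.

| State | $\ell_j(x)$ | $\ell_{j+1}(x)$ | $\ell_{j+2}(x)$ |
|---|---|---|---|
| $H_j$ | $P+x$ | $(P+3)x$ | $M+x$ |
| $G_j$ | $x$ | $3x$ | $100+x$ |

**Theorem 1.** *In this game without tolls, every credible policy induces the flow $(1/3,1/3,1/3)$ after every signal. It therefore has benefit zero and cost at least $M/6$. Full revelation costs at most $P+1$. In particular, the ratio of the best credible cost to $\mathcal L^{\rm opt}$ is unbounded on three parallel edges with affine latencies.*

In state $H_j$, the operator and all users agree that edge $j+2$ should be avoided. Nevertheless, every equilibrium sends a third of the traffic onto it, however large $M$ is.

The lost benefit is of the order that appears in the bounds of [1]. Those bounds are multiples of $\|\mathbb E[\alpha]-\underline\alpha\|_2$, where $\underline\alpha$ is the coordinatewise minimum of the support. Here the benefit of full revelation, divided by this distance, tends to $1/\sqrt3$ as $M\to\infty$.

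The number of edges cannot be reduced.

**Theorem 2.** *On two parallel edges with affine latencies and no tolls, every finitely supported prior admits a credible policy with at most two signals and cost at most $2\mathcal L^{\rm opt}$.*

Together, the theorems give an unbounded form of Braess's paradox on a parallel network, where the classical paradox is impossible [15].

**Corollary 1.** *Deleting any one edge from the game of Theorem 1 lowers the best credible cost from at least $M/6$ to at most $2Q$.*

*Proof.* In each state some remaining edge has $\ell_e(1)\le Q$, so $\mathcal L^{\rm opt}\le Q$. Apply Theorem 2. ∎

We prove Theorem 1 through three lemmas. Fix a credible policy, and call the flows $f^s$ *available*. A state *sends* a flow if it sends a signal inducing that flow with positive probability. Let $V(\alpha)$ be the least cost of an available flow in state $\alpha$. By credibility, every flow sent by $\alpha$ costs exactly $V(\alpha)$ in that state.

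The flows form a triangle. Its *side* $S_j$ is the set where $f_{j+2}=0$. We say that *vertex $j$ is reached* if some available flow has $f_j\ge0.999$. On $S_j$, with $t=f_{j+1}$, the costs in states $G_j$ and $H_j$ are

$$g(t)=(1-t)^2+3t^2,\qquad h(t)=P\big(1-t(1-t)\big)+g(t).\tag{1}$$

**Lemmas 1–3 assume that at least two distinct flows are available.** The first shows that any such policy must warn users about each badly damaged edge.

**Lemma 1.** *For each $j$, state $H_j$ sends flows on $S_j$ with total probability at least $1/2$. Every flow sent by $G_j$ has $f_{j+2}\le0.03$, and every flow sent by $H_j$ has $f_{j+2}\le Q/M$.*

Next, a flow near a vertex attracts a light state. Its presence makes some signal safe for the corresponding heavy state.

**Lemma 2.** *If vertex $j$ is reached, then every flow sent by $G_j$ has $f_j\ge1/3$, and at least one of these flows lies on $S_j$. Consequently, $V(H_j)\le P+1$.*

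Finally, a heavy state pushes the flow to the far end of its side, unless another heavy state holds it back.

**Lemma 3.** *(a) If $H_{j-1}$ sends a flow on $S_j$, then vertex $j$ is reached and vertex $j-1$ is not. (b) Otherwise, $H_j$ sends a flow with $f_{j+1}\ge0.999$.*

*Proof of Theorem 1.* Suppose that two distinct flows are available.

Assume first that case (a) of Lemma 3 holds for some $j$. Then vertex $j$ is reached and vertex $j-1=j+2$ is not. Case (b) cannot hold for $j+1$, since it would reach vertex $j+2$. Case (a) cannot hold for $j+1$ either, since vertex $j$ is reached. This contradiction shows that case (b) holds for every $j$. Hence all vertices are reached, and

$$V(H_0)\ge Q\,(0.999)^2>0.99P.\tag{2}$$

By Lemma 2, $G_0$ sends a signal with flow $(1-t,t,0)$, where $t\le2/3$. We determine which other states can send it.

- $G_1$ and $H_1$ cannot, by Lemma 1, because $f_0\ge1/3$.
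- $G_2$ cannot, by Lemma 2, because $f_2=0$.
- $H_2$ cannot, because case (b) holds for $j=0$.

Only $G_0$ and $H_0$ remain. If $t<1/4$, then $\ell_0(1-t)>\ell_1(t)$ in both states, which violates the Nash condition. Thus $t\in[1/4,2/3]$, and (1) gives $V(H_0)\le h(t)\le\frac{13}{16}P+3$. This contradicts (2).

Therefore only one flow is available. Averaging its Nash conditions over the signals shows that it is the Nash flow of $\mathbb E[\alpha]$, which is uniform by symmetry. Every edge has expected latency at least $M/6$. Under full revelation, the cost in each state is at most $\min_e\ell_e(1)\le P+1$. ∎

## IV. Signalling & Incentives

For a signal with posterior mean $(a,b)$, let $f^\star$ minimize $\mathcal L(\cdot\,;(a,b))$. For $\kappa\in[0,1]$, let $T^\kappa$ assign the tolls

$$\tau_e=\kappa\,a_ef^\star_e .$$

Then $T^0$ charges nothing. The mechanism $T^1$ is the optimal signal-aware mechanism of [1, Proposition 1], and it induces $f^\star$. It aligns the users with the operator, so the standard argument for common-interest signalling applies (see, e.g., [13]).

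**Proposition 1.** *Under $T^1$, for every $m$, the least cost among policies with at most $m$ signals is attained by a credible partition. Full revelation is credible and costs $\mathcal L^{\rm opt}$.*

*Proof.* Choose flows $f^1,\dots,f^m$ minimizing $\mathbb E[\min_i\mathcal L(f^i;\alpha)]$. No policy with at most $m$ signals costs less than this minimum. Assign each state to one of its best flows. On each nonempty cell, $f^i$ minimizes the conditional expected cost, since otherwise it could be improved. This minimizer is unique, so it is the flow that $T^1$ induces. The partition is therefore credible and attains the minimum. Under full revelation, each state receives its optimal flow. ∎

One might hope that nearly correct tolls give nearly the same guarantee. We rule this out even under a weaker requirement than credibility. Suppose that the operator reports a state to a trusted mediator, who then draws the signal, as in [12]. Call $\pi$ *weakly credible* if reporting truthfully is optimal:

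$$\sum_s\pi(s\mid\alpha)\,\mathcal L(f^s;\alpha)\le\sum_s\pi(s\mid\alpha')\,\mathcal L(f^s;\alpha)\qquad\text{for all }\alpha,\alpha'\in A.\tag{3}$$

Every credible policy is weakly credible.

**Theorem 3.** *Let $\kappa\in[0,1)$ and $K\ge1$. There is an affine parallel game with $n=O\big(K^{9/2}/(1-\kappa)\big)$ edges and $n$ equally likely states in which, under $T^\kappa$:*

1. *every weakly credible policy has benefit zero and cost greater than $1$;*
2. *full revelation costs at most $1/K$.*

*The same two conclusions hold for the flow-varying tolls $\tau_e(f_e)=\kappa a_ef_e$, for any $\kappa\ge0$ with $\kappa\ne1$, with $n$ depending on $\kappa$ and $K$.*

Thus the worst-case ratio of the best credible cost to $\mathcal L^{\rm opt}$, taken over all affine parallel games, is $1$ under $T^1$ and infinite under $T^\kappa$ for every $\kappa<1$.

The proof uses two lemmas. The first puts the induced flows in a common form. Write $x_+=\max\{x,0\}$.

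**Lemma 4.** *Under $T^\kappa$ with $\kappa\in[0,1]$, the posterior mean $(a,b)$ induces the flow*

$$f_e=c\,\frac{(\lambda-b_e)_+}{a_e},\tag{4}$$

*where $c=1-\kappa/2$ and $\lambda$ is determined by $\sum_ef_e=1$. The flow-varying tolls induce (4) with $c=1/(1+\kappa)$.*

In every case of Theorem 3, we have $c\in(0,1]$ and $\gamma:=|c-1/2|>0$. Set

$$\delta=\sqrt{\frac{c}{21K}},\qquad\beta=\delta^3,\qquad X=3+\frac{2c}{\beta},\qquad n=\left\lceil\frac{30000X^3}{\gamma}\right\rceil .$$

Place edge $e\in\{1,\dots,n\}$ at the angle $\phi_e=2\pi e/n$. For a point $z=r\mathrm e^{\mathrm iy}$ of the closed unit disc, define the state $\alpha(z)$ by

$$a_e=n\beta\big(2+r\sin(\phi_e-y)\big),\qquad b_e=1+\beta-r\cos(\phi_e-y).$$

The prior chooses $z$ uniformly among the $n$-th roots of unity. The map $z\mapsto\alpha(z)$ is real-affine, so every posterior mean has the form $\alpha(z)$. Let $f(z)$ be the flow (4) at $\alpha(z)$. Put $\psi=2\pi/n$ if $c>1/2$, and $\psi=-2\pi/n$ otherwise.

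The second lemma says that each flow $f(z)$ with $z\neq0$ is cheaper in a slightly rotated state than in the state that induces it.

**Lemma 5.** *If $0<|z|\le1$, then $\mathcal L\big(f(z);\alpha(z\mathrm e^{\mathrm i\psi})\big)<\mathcal L\big(f(z);\alpha(z)\big)$.*

We now add the constraints (3) around a cycle, a device familiar from Rochet [14]. Cheap talk with a circular state space was studied, with different payoffs, by Filipovich [11].

*Proof of Theorem 3.* Let $\pi$ be weakly credible, and let $z_s=\mathbb E[z\mid s]$. Apply (3) with true state $\alpha(z\mathrm e^{\mathrm i\psi})$ and report $\alpha(z)$, and average over $z$. Since the rotation preserves the prior,

$$\sum_sp_s\,\mathcal L\big(f(z_s);\alpha(z_s)\big)\le\sum_sp_s\,\mathcal L\big(f(z_s);\alpha(z_s\mathrm e^{\mathrm i\psi})\big).$$

Lemma 5 forces $z_s=0$ for every $s$. So every signal induces the uninformed flow, which is uniform and costs $1+3\beta$.

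Now suppose that a state $z=\mathrm e^{\mathrm iy}$ is revealed. At least $n\delta/(2\pi)$ edges lie within angle $\delta$ of $y$. One of them has $f_e\le2\pi/(n\delta)$, and (4) gives

$$\lambda\le b_e+\frac{a_ef_e}{c}\le\delta^3+\frac{\delta^2}2+\frac{6\pi\delta^2}{c}\le\frac{21\delta^2}{c}=\frac1K .$$

Every used edge has latency $b_e+c(\lambda-b_e)\le\lambda$, which proves the second claim. Finally, under $T^\kappa$ we have $X=O(K^{3/2})$ and $\gamma=(1-\kappa)/2$, which gives the bound on $n$. ∎

## V. Numerical Example

The table evaluates three natural partitions in the game of Theorem 1. In each case, the displayed cell induces a flow on $S_j$, described by $t=f_{j+1}$. Costs are rounded.

| Cells | Induced $t$ | Profitable deviation | Cost before → after |
|---|---|---|---|
| $\{H_j\}$ and $\{G_j\}$ | $\frac{P+1}{P+4}$ and $\frac14$ | $H_j$ reports $G_j$ | $1{,}000{,}000\to812{,}501$ |
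| $\{H_j,G_j\}$ | $\frac{P+2}{P+8}$ | $G_j$ reports the cell of $H_{j-1}$ | $3.00\to1.00$ |
| $\{H_j,G_{j+1}\}$ | $1$ | $H_j$ reports the cell of $G_j$ | $1{,}000{,}003\to1{,}000{,}001$ |

Making these deviations for all $j$ turns the first partition into the second, the second into the third, and the third back into the second. All three partitions keep traffic off the badly damaged edge, and no gain from deviating depends on $M$. Theorem 1 shows that randomization cannot settle this cycle at any cost below that of silence.

## VI. Conclusion

On affine parallel networks, tolls improve the best outcome of a committed operator by at most a factor $4/3$. For an operator who cannot commit, the factor is at most two on two edges and is unbounded on three. The tolls of [1] therefore do more than prevent harm from information: they can be what allows it to be communicated at all.

Three questions remain open. The constant two in Theorem 2 may not be optimal. Theorem 3 uses a growing number of edges, and we do not know whether a fixed number suffices for $\kappa$ near one. We also do not know what well-chosen signal-independent tolls can guarantee in general. Corollary 1 shows that they can help, by closing an edge.

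## Appendix

The six states of Theorem 1 are equally likely. Hence, if $\Sigma$ is a set of signals with $f^s_e>0$ for all $s\in\Sigma$, adding their Nash conditions gives, for any edge $e'$,

$$\sum_{\alpha}\sum_{s\in\Sigma}\pi(s\mid\alpha)\big[\ell^\alpha_e(f^s_e)-\ell^\alpha_{e'}(f^s_{e'})\big]\le0.\tag{5}$$

Each state has total weight at most one in this sum.

*Proof of Lemma 1.* We first show that no signal is sent by all three heavy states. Suppose that such a signal has flow $f$, and let $f'\ne f$ be available. Choose $e$ to maximize $\Delta=f_e-f'_e>0$. In passing from $f$ to $f'$, the increases in flow total at most $2\Delta$.

Consider the heavy state with $\ell_e(x)=M+x$. Its cost on $e$ falls by at least $M\Delta$. Its marginal costs on the other two edges are at most $2Q$, so its cost there rises by at most $4Q\Delta<M\Delta$. This contradicts credibility.

Now let $s$ be a signal with $f^s_{j+2}>0$, and choose a state $H_i$ that does not send it. In every state that sends $s$, edge $i+2$ has latency at most $Q$. Comparing edges $j+2$ and $i+2$ gives

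$$M\,\pi(s\mid H_j)\le Q\sum_\alpha\pi(s\mid\alpha).$$

Summing over these signals, $H_j$ sends flows outside $S_j$ with probability at most $6Q/M<1/2$.

In particular, some available flow lies on $S_j$. By (1), $V(G_j)\le3$ and $V(H_j)\le Q$. The bounds on $f_{j+2}$ follow from $\mathcal L(f;G_j)\ge100f_{j+2}$ and $\mathcal L(f;H_j)\ge Mf_{j+2}$. ∎

*Proof of Lemma 2.* Write $(u,v,w)=(f_j,f_{j+1},f_{j+2})$, so that

$$\mathcal L(f;G_j)=u^2+3v^2+w^2+100w.$$

If $u\ge0.999$, then $v\le u$, and this is at most $(u+v+w)^2+0.1=1.1$. So $V(G_j)\le1.1$. Every flow sent by $G_j$ therefore has $v\le0.61$ and $w\le0.011$, and hence $u\ge1/3$. By Lemma 1, neither $G_{j+1}$ nor $H_{j+1}$ sends such a flow.

Suppose that all signals sent by $G_j$ have $w>0$. Apply (5) to these signals, with $e=j+2$ and $e'=j$. The difference $\ell_{j+2}(w)-\ell_j(u)$ is:

- at least $99$ in $G_j$, whose total weight is one;
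- positive in $H_j$;
- equal to $w-3u\ge-3$ in $G_{j-1}$;
- equal to $P+w-(P+3)u\ge-3$ in $H_{j-1}$.

The left side of (5) is then at least $93$, a contradiction. So $G_j$ sends a flow on $S_j$, and this flow has $t\le2/3$. Since $h$ is convex, $V(H_j)\le\max\{h(0),h(2/3)\}=P+1$. ∎

*Proof of Lemma 3.* (a) The flow has $f_{j+2}=0$. Lemma 1 for $H_{j-1}$ gives $f_{j+1}\le Q/M$. Hence $f_j\ge1-Q/M>0.999$, and vertex $j$ is reached. In state $H_{j-1}$, edge $j$ has latency $Qf_j$, so

$$V(H_{j-1})\ge Q(1-Q/M)^2\ge Q-2Q^2/M>P+1.$$

By Lemma 2, vertex $j-1$ is not reached.

(b) Let $\Sigma$ consist of the signals sent by $H_j$ whose flows lie on $S_j$. Suppose that all of them have $t=f_{j+1}<0.999$. Then $f_j>0.001>Q/M$, so $H_{j+1}$ sends none of them by Lemma 1. By hypothesis, neither does $H_{j-1}$.

Apply (5) with $e=j$ and $e'=j+1$. In $H_j$, the latency difference is $P(1-t)+1-4t\ge997$, and the total weight is at least $1/2$ by Lemma 1. In each light state, the difference is at least $-101$. The left side of (5) is thus at least $997/2-303>0$, a contradiction. ∎

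*Proof of Theorem 2.* Identify a flow with its mass on edge 1, and extend the latencies affinely to $[0,2]$. For flows $x,y$ and $u=x+y$, expansion gives

$$\mathcal L(x;\alpha)-\mathcal L(y;\alpha)=(x-y)\big[\ell^\alpha_1(u)-\ell^\alpha_2(2-u)\big].\tag{6}$$

We also claim that, for every $u\in[0,2]$,

$$\min\{\ell^\alpha_1(u),\ \ell^\alpha_2(2-u)\}\le2\min_f\mathcal L(f;\alpha).\tag{7}$$

The two terms on the left are the marginal costs $2a_ef_e+b_e$ at $f=(u/2,1-u/2)$. Some edge used by the optimal flow $f^\star$ has $f_e\le f^\star_e$. All edges used by $f^\star$ have the same marginal cost there, namely $\sum_ef^\star_e(2a_ef^\star_e+b_e)\le2\mathcal L(f^\star;\alpha)$. This proves (7).

Let $q(\alpha)$ be the probability of sending the first of two signals. Define the weighted latencies

$$\ell^{(1)}_e=\mathbb E[q(\alpha)\,\ell_e^\alpha],\qquad \ell^{(2)}_e=\mathbb E[(1-q(\alpha))\,\ell_e^\alpha].$$

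We seek $(q,x,y)\in[0,1]^A\times[0,1]^2$ such that, with $u=x+y$:

- each $q(\alpha)$ minimizes $q\,\ell^\alpha_1(u)+(1-q)\,\ell^\alpha_2(2-u)$ over $q\in[0,1]$;
- $x$ and $y$ minimize the potentials of $\ell^{(1)}$ and $\ell^{(2)}$, respectively.

Each objective is jointly continuous, and convex in the variable being chosen. Kakutani's theorem therefore gives such a point. If a signal has probability zero, its weighted latencies vanish and the inequalities below still hold. By (7),

$$W:=\ell^{(1)}_1(u)+\ell^{(2)}_2(2-u)\le2\mathcal L^{\rm opt}.$$

If $x\ge y$, then (6) shows that $q$ is credible. Since $x\le u$ and $1-y\le2-u$, its cost is at most $\ell^{(1)}_1(x)+\ell^{(2)}_2(1-y)\le W$.

If $x<y$, then $y>0$ and $x<1$. The Nash conditions and monotonicity give

$$\ell^{(2)}_1(y)\le\ell^{(2)}_2(1-y)\le\ell^{(2)}_2(2-u),$$

$$\ell^{(1)}_2(1-y)\le\ell^{(1)}_2(1-x)\le\ell^{(1)}_1(x)\le\ell^{(1)}_1(u).$$

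Also $\ell^{(1)}_1(y)\le\ell^{(1)}_1(u)$. The prior mean latencies $\bar\ell_e=\ell^{(1)}_e+\ell^{(2)}_e$ therefore satisfy $\bar\ell_1(y)\le W$ and $\bar\ell_2(1-y)\le W$. The uninformed Nash flow places no more traffic than $(y,1-y)$ on at least one edge, so its cost is at most $W$. In this case the credible policy $\emptyset$ meets the bound. ∎

*Proof of Lemma 4.* The optimal flow is $f^\star_e=(\lambda^\star-b_e)_+/(2a_e)$ for some $\lambda^\star$. Hence $T^\kappa$ charges $(1-c)(\lambda^\star-b_e)_+$. Since $c\ge1/2$, we have $\lambda\le\lambda^\star$. At the flow (4), an edge with $b_e<\lambda$ costs its users

$$b_e+c(\lambda-b_e)+(1-c)(\lambda^\star-b_e)=c\lambda+(1-c)\lambda^\star.$$

Any other edge costs at least $cb_e+(1-c)\lambda^\star\ge c\lambda+(1-c)\lambda^\star$. So (4) is the Nash flow. With flow-varying tolls, users face the costs $(1+\kappa)a_ef_e+b_e$, and (4) is immediate. ∎

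*Proof of Lemma 5.* Fix $z=r\mathrm e^{\mathrm iy}$ with $0<r\le1$, and let $\lambda$ be as in (4). Define the periodic functions

$$\eta(u)=(\lambda-1-\beta+r\cos u)_+,\qquad w(u)=2+r\sin u,\qquad\xi=\frac{c\,\eta}{\beta\,w}.$$

With $u_e=\phi_e-y$, we have $f_e(z)=\xi(u_e)/n$. Write $\langle\cdot\rangle_n$ for the average over the points $u_e$, and $\langle\cdot\rangle$ for the average over the circle. Then $\langle\xi\rangle_n=1$ and $\langle\sin u\rangle_n=\langle\cos u\rangle_n=0$. For a $\Lambda$-Lipschitz function, the two averages differ by at most $\pi\Lambda/n$.

Set

$$F_1=\beta(\xi^2-1)\cos u+(\xi-1)\sin u,\qquad F_2=\beta(\xi^2-1)\sin u-(\xi-1)\cos u.$$

The angle-difference formulas give

$$\mathcal L\big(f(z);\alpha(z)\big)-\mathcal L\big(f(z);\alpha(z\mathrm e^{\mathrm i\psi})\big)=r\big[\sin\psi\,\langle F_1\rangle_n+(1-\cos\psi)\langle F_2\rangle_n\big].\tag{8}$$

We show that the right side is positive.

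*Error bounds.* Some $u_e$ has $\xi(u_e)\le1$, so $c\eta/\beta\le3$ there. Since $\eta$ varies by at most $2$ and $w\ge1$, it follows that $0\le\xi\le X$. The function $\xi$ is Lipschitz, with

$$|\xi'|\le(c/\beta+X)\,r\le2Xr$$

almost everywhere. It takes the value $1$ somewhere, so $|\xi-1|\le2\pi Xr$.

Now use $\beta\le1$, $\beta X\le5$, and the identity $F_1'=(2\beta\xi\cos u+\sin u)\,\xi'-F_2$. They give

$$|F_2|\le7|\xi-1|\le44Xr,\qquad|F_1'|\le22Xr+44Xr=66Xr.\tag{9}$$

*Main term.* We have $w'=r\cos u$ and $(\eta^2)'=-2r\eta\sin u$. Integration by parts yields

$$r\langle\beta\xi^2\cos u\rangle=\frac{c^2}{\beta}\Big\langle\frac{\eta^2w'}{w^2}\Big\rangle=\frac{c^2}{\beta}\Big\langle\frac{(\eta^2)'}{w}\Big\rangle=-2cr\langle\xi\sin u\rangle.$$

The function $\xi w$ is even, so $\langle\xi w\sin u\rangle=0$. Equivalently, $\langle\xi\sin u\rangle=-\frac r2\langle\xi\sin^2u\rangle$. Therefore

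$$\langle F_1\rangle=(1-2c)\langle\xi\sin u\rangle=\Big(c-\frac12\Big)\,r\,\langle\xi\sin^2u\rangle.\tag{10}$$

By the choice of $n$, we have $\langle\xi\rangle\ge1-2\pi X/n\ge1/2$. The set where $|\sin u|<1/(4X)$ occupies at most a fraction $1/(4X)$ of the circle, so it contributes at most $1/4$ to $\langle\xi\rangle$. Hence

$$\langle\xi\sin^2u\rangle\ge\frac1{64X^2}.\tag{11}$$

*Combining the estimates.* The sign of $\sin\psi$ is that of $c-1/2$, and $(1-\cos\psi)/|\sin\psi|=\tan(\pi/n)\le4/n$. By (9)–(11), the right side of (8) is at least

$$r^2|\sin\psi|\left[\frac{\gamma}{64X^2}-\frac{(66\pi+176)X}{n}\right].$$

This is positive, because $66\pi+176<400$ and $n\ge30000X^3/\gamma$. ∎
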